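# Identifiability and Optimal Learning Rates for Interleaved Markov Chains with Overlapping State Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper solves the problem of recovering a pool of Markov chains from one unlabelled stream in which their outputs are interleaved by independent random choices. The number of chains is unknown and their state spaces may overlap arbitrarily. We prove that the law of the stream determines every chain and its weight, except that i.i.d. sources can be merged or split. No genericity or separation condition is needed. For each fixed bound $k$ on the number of chains with memory, we give a polynomial-time algorithm whose error from $n$ samples is $O(n^{-1/(4k)})$. A matching lower bound holds on two letters.

## 1 Introduction

Event logs, network traffic and sensor records often merge the outputs of several sources without recording which source produced which symbol. A standard model is a pool of independent Markov chains. At each time, one chain is chosen at random, makes a step and reports its new state. The task is to infer the chains from the merged stream. If the state spaces are disjoint, this amounts to finding a partition of the alphabet. If they overlap, individual symbols can no longer be attributed to sources, and it is not even clear that the stream determines the chains.

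Batu, Guha and Kannan [2] introduced the problem and gave algorithms for disjoint state spaces. For overlapping state spaces, their guarantee is limited to two chains that satisfy an additional condition. Seroussi, Szpankowski and Weinberger [14] proved uniqueness and consistency theorems for sources of any finite order on disjoint alphabets. They describe the overlapping case as more challenging and leave it aside. Inference procedures for shared alphabets or hidden sources appear in [8, 11, 1]. The mixtures of [6] form a different model, in which each observed trajectory comes from a single chain. To our knowledge, no general identifiability theorem or learning rate was known for interleaved chains that share states.

In this work, we settle both questions for chains of order one and an i.i.d. choice of source. We start from Truong's analysis of kernel learning with such mixed datasets [15]. Its key idea is that, given the source labels, the sample splits into independent Markov blocks which can be coupled separately. We use this splitting twice. It gives concentration of word frequencies, and it makes a generating function of the stream factor into one term per chain. Our main step shows that any small piece of the zero set of a factor determines that chain stably.

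Several other ideas are borrowed. The link between shuffles and products is classical [13], and separating factors through their zero sets is used in blind deconvolution [9]. We follow Belkin and Sinha [3] in deriving polynomial bounds from semialgebraic geometry and low-dimensional restrictions. The lower bound uses moment matching, as for ordinary mixtures [7].

## 2 Preliminaries

### 2.1 Problem settings

Let $\Sigma$ be a finite alphabet. A *pool* is a finite list of independent irreducible Markov chains, with repetitions allowed. Chain $c$ has state space $\Sigma_c\subseteq\Sigma$, transition matrix $P_c$, stationary law $\pi_c$ and weight $\mu_c>0$, where $\sum_c\mu_c=1$. Labels $\gamma_1,\gamma_2,\dots$ are drawn i.i.d. from $\mu$. At time $i$, only chain $\gamma_i$ moves, and $X_i$ is its new state. The learner sees only $X_1,\dots,X_n$.

A chain is *memoryless* if every row of $P_c$ equals $\pi_c$. Otherwise it *has memory*. Number the chains with memory $1,\dots,r$, extend all vectors and matrices by zero to $\Sigma$, and set
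$$
\theta_c=(\mu_c\pi_c,\ \mu_cP_c),\qquad b=\sum_{c\ \mathrm{memoryless}}\mu_c\pi_c .
$$
The pair $\theta_c$ determines $\mu_c$, $\Sigma_c$ and $P_c$. The object to be learned is the *parameter* $M=(b;\theta_1,\dots,\theta_r)$.

For two arrays of this form with entries in $[0,1]$, put $\operatorname{dist}(M,M')=1$ if $r\ne r'$. Otherwise put
$$
\operatorname{dist}(M,M')=\min_{\omega}\max\Big\{\|b-b'\|,\ \max_c\|\theta_c-\theta'_{\omega(c)}\|\Big\},
$$
where $\omega$ ranges over permutations and $\|\cdot\|$ is the largest absolute entry.

Identifiability will need no further assumption. For finite samples, let $k\geq1$ and $0<\eta\le1/2$. The class $\mathcal C(k,\eta)$ consists of the pools with at most $k$ chains with memory, each of which satisfies
$$
\mu_c\ge\eta,\qquad \min_{x\in\Sigma_c}\pi_c(x)\ge\eta,\qquad t_{\rm mix}(P_c)\le1/\eta,\qquad \max_{x\in\Sigma_c}d_{\rm TV}(P_c(x,\cdot),\pi_c)\ge\eta .
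$$
These conditions concern one chain at a time, so different chains may be arbitrarily close or equal. The memoryless chains are unrestricted.

### 2.2 Mathematical Backgrounds

The mixing time $t_{\rm mix}(P)$ is the least $t$ with $\max_x d_{\rm TV}(P^t(x,\cdot),\pi)\le1/4$. For $\tau\ge t_{\rm mix}(P)$, any two rows of $P^\tau$ are within total variation distance $1/2$.

Let $E_\lambda(t)=(e^{\lambda t}-1)/\lambda$, with $E_0(t)=t$. Its derivative has no zero in $\mathbb C$. We use four standard facts.

**(F1)** For a holomorphic $g$ with $\partial g\neq0$, the Schwarzian derivative is $Sg=\partial^3g/\partial g-\frac32(\partial^2g/\partial g)^2$. It vanishes on Möbius maps and satisfies $S(f\circ g)=((Sf)\circ g)(\partial g)^2+Sg$. Also $SE_\lambda=-\lambda^2/2$.

**(F2)** Let $Q$ be an irreducible complex polynomial. A polynomial that vanishes on a nonempty relatively open subset of $\{Q=0\}$ is divisible by $Q$.

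**(F3)** If two monic polynomials of degree $l$ have coefficients in a fixed bounded set and these differ by at most $\delta$, then their roots can be matched within $O(\delta^{1/l})$ [4].

**(F4)** A function defined by a first-order formula over the reals is semialgebraic. A real-valued semialgebraic function of $\rho\in(0,1/2]$ is bounded by a power of $1/\rho$ near $0$ [5, Chapter 2].

### 2.3 Notations

For a word $w=w_1\cdots w_m$ and $I\subseteq[m]=\{1,\dots,m\}$, the subword on the positions $I$ is $w_I$. For $\mathbf j\in\mathbb Z_{\ge0}^m$, the word $w^{\mathbf j}$ repeats the $i$-th letter $j_i$ times. Write $p(u)=\mathbb P(X_1\cdots X_{|u|}=u)$ when the chains start independently from their stationary laws. For $|u|\le L\le n$, let $\hat p(u)$ be the fraction of the positions $1,\dots,n-L+1$ at which an occurrence of $u$ begins.

## 3 Main Results

The learning algorithm needs a concentration bound for word frequencies and a stability bound for the map from parameters to word probabilities. We begin with concentration. The proof uses Marton's coupling method [10, 12] in the block form of [15].

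**Lemma 1.** Consider a pool in $\mathcal C(k,\eta)$ with arbitrary initial states, and let $\delta,\alpha\in(0,1)$. If
$$
n\ge 72kL^2\eta^{-2}\delta^{-2}\ln\big(4L|\Sigma|^L/\alpha\big),
$$
then with probability at least $1-\alpha$, we have $|\hat p(u)-p(u)|\le\delta$ for all $|u|\le L$.

*Proof.* Let $\tau=\lfloor1/\eta\rfloor$. Two copies of a chain with memory can be coupled so that they meet with probability at least $1/2$ in each block of $\tau$ steps, and stay together afterwards. They then disagree at no more than $2\tau$ times in expectation, counting time zero. The same holds trivially for a memoryless chain. Changing one symbol changes $\hat p(u)$ by at most $2L/n$.

Condition on the labels $\gamma$ and reveal the symbols in order. The value of $X_i$ affects only the future of chain $\gamma_i$. By the coupling, each increment of the Doob martingale of $\hat p(u)$ has range at most $4\tau L/n$. The Azuma–Hoeffding inequality gives
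$$
\mathbb P\big(|\hat p(u)-\mathbb E[\hat p(u)\mid\gamma]|>t\big)\le2e^{-nt^2/(8\tau^2L^2)} .
$$

Let $\phi(\gamma)$ be the same conditional mean under stationary initial states. Coupling each chain with a stationary copy gives $|\mathbb E[\hat p(u)\mid\gamma]-\phi(\gamma)|\le4k\tau L/n\le\delta/3$.

Under stationarity, the contribution of a window to $\phi$ depends only on the labels inside that window. Hence $\phi$ has bounded differences $2L/n$ and mean $p(u)$. McDiarmid's inequality gives $\mathbb P(|\phi-p(u)|>t)\le2e^{-nt^2/(2L^2)}$. Take $t=\delta/3$ and a union bound over the words. ∎

For stability, we restrict the parameter to a few letters. The restricted matrices are no longer multiples of stochastic matrices, so we work in a larger class.

**Definition 2.** A *component* on a finite set $J$ is a pair $\theta=(a,A)\in[0,1]^J\times[0,1]^{J\times J}$ such that row $x$ and column $x$ of $A$ vanish whenever $a_x=0$. A letter $x$ is *active* if $a_x>0$. Define $q_\theta(\emptyset)=1$ and
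$$
q_\theta(x_1\cdots x_m)=a_{x_1}\prod_{i<m}A_{x_ix_{i+1}},\qquad
\Delta(\theta)=\max_{x,y,z\in J}|q_\theta(xyz)-q_\theta(yxz)| .
$$
A triple attaining the maximum is a *witness* for $\theta$.

A *model* on $J$ is a list $M=(b;\theta_1,\dots,\theta_r)$ consisting of $b\in[0,1]^J$ and $r$ components. Its word function is
$$
p_M(u)=\sum_{I_0\sqcup\dots\sqcup I_r=[|u|]}\ \prod_{i\in I_0}b_{u_i}\prod_{c=1}^rq_{\theta_c}(u_{I_c}).\tag{1}
$$
Put $D_L(M,M')=\max_{|u|\le L}|p_M(u)-p_{M'}(u)|$. Finally, $\mathcal M_\rho(J)$ is the compact set of models with $r\le k$ whose components have $\Delta\ge\rho$ and $a_x\ge\rho$ at every active letter.

For the parameter $M$ of a pool, summing over the labels gives $p=p_M$. Its restriction $M|_J$ to $J\subseteq\Sigma$ is a model, and $p_{M|_J}=p$ on words over $J$. The next lemma shows that memory can be detected on three letters.

**Lemma 3.** Every chain with memory has $\Delta(\theta_c)>0$. In $\mathcal C(k,\eta)$, it has $\Delta(\theta_c)\ge\eta^8$.

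*Proof.* Drop the index $c$. Stationarity gives
$$
\sum_y\big(q_\theta(xyz)-q_\theta(yxz)\big)=\mu^3\pi(x)\,(P^2-P)(x,z).\tag{2}
$$
If $\Delta=0$, then $P^2=P$. Each row of $P$ is then stationary, and so equals $\pi$.

For the second claim, choose $x$ with $\|P(x,\cdot)-\pi\|_1\ge2\eta$. Let $v=(P-P^2)(x,\cdot)$ and $\tau=\lfloor1/\eta\rfloor$. The entries of $v$ sum to zero, so $\|vP^j\|_1\le2^{-\lfloor j/\tau\rfloor}\|v\|_1$. Since $P(x,\cdot)-\pi=\sum_{j\ge0}vP^j$, we get $\|v\|_1\ge\eta^2$. By (2), $\sum_{y,z}|q_\theta(xyz)-q_\theta(yxz)|\ge\eta^6$. The chain has at most $1/\eta$ states, so at most $\eta^{-2}$ terms are nonzero. ∎

Now fix a word $w$ of length $m$. For a component $\theta$, put $\lambda_i=A_{w_iw_i}$ and define
$$
Q_\theta(\mathbf z)=\sum_{I\subseteq[m]}q_\theta(w_I)\prod_{i\in I}z_i,\qquad
Z_\theta(\mathbf t)=Q_\theta\big(E_{\lambda_1}(t_1),\dots,E_{\lambda_m}(t_m)\big).
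$$
For a model, define the entire function $Z_M(\mathbf t)=\sum_{\mathbf j}p_M(w^{\mathbf j})\,\mathbf t^{\mathbf j}/\mathbf j!$.

**Lemma 4.** Every model satisfies
$$
Z_M(\mathbf t)=\exp\Big(\sum_ib_{w_i}t_i\Big)\prod_{c=1}^rZ_{\theta_c}(\mathbf t).\tag{3}
$$
If $M$ and $M'$ have at most $k$ components and $L\ge m2^{k+1}$, then $|Z_M-Z_{M'}|\le C\,D_L(M,M')$ on each compact subset of $\mathbb C^m$. The constant depends only on that subset and on $k$.

*Proof.* If $\mathbf j$ has support $I$, then $q_\theta(w^{\mathbf j})=q_\theta(w_I)\prod_{i\in I}\lambda_i^{j_i-1}$. Hence $Z_\theta=\sum_{\mathbf j}q_\theta(w^{\mathbf j})\mathbf t^{\mathbf j}/\mathbf j!$. In (1) with $u=w^{\mathbf j}$, each decomposition $\mathbf j=\mathbf j_0+\dots+\mathbf j_r$ occurs $\mathbf j!/(\mathbf j_0!\cdots\mathbf j_r!)$ times. This proves (3).

Let $\lambda_{c,i}$ be the value of $\lambda_i$ for $\theta_c$. By (3), $Z_M$ is annihilated by
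$$
\prod_{T\subseteq[r]}\Big(\partial_i-b_{w_i}-\sum_{c\in T}\lambda_{c,i}\Big).
$$
This follows by expanding the product when all $\lambda_{c,i}>0$, and by a limit otherwise.

Thus $f=Z_M-Z_{M'}$ satisfies, in each variable, a constant-coefficient linear differential equation of order $2^{k+1}$ with characteristic roots in $[0,k+1]$. Solving one variable at a time writes $f$ as a combination of the numbers $\partial^{\mathbf j}f(0)$ with all $j_i<2^{k+1}$. The coefficients are products of fundamental solutions, which are uniformly bounded on compact sets. Finally, $\partial^{\mathbf j}f(0)=p_M(w^{\mathbf j})-p_{M'}(w^{\mathbf j})$. ∎

By (3), the zeros of $Z_M$ come from the components alone. The following lemma, proved in Appendix A, recovers a component from its zeros.

**Lemma 5.** Let $\theta$ be a component on $J$ with $\Delta(\theta)>0$. There are a word $w$ of length $m=3|J|+2$, an open ball $U\subset\mathbb C^{m-1}$ and a holomorphic $h:U\to\mathbb C$ with the following properties. For each $\mathbf s\in U$, the point $h(\mathbf s)$ is a simple zero of $Z_\theta(\mathbf s,\cdot)$. Moreover:

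1. If a component $\theta'$ satisfies $Z_{\theta'}(\mathbf s,h(\mathbf s))=0$ for all $\mathbf s\in U$, then $\theta'=\theta$.
2. Let $\theta_\nu\ne\theta_\nu'$ be two sequences of components that converge to $\theta$ and have the same active letters as $\theta$. There are a subsequence and a holomorphic $g\not\equiv0$ on $U$ such that, at each $\mathbf s$ with $g(\mathbf s)\ne0$,
$$
\|\theta_\nu-\theta'_\nu\|^2=O\big(|h_{\theta_\nu}(\mathbf s)-h_{\theta'_\nu}(\mathbf s)|\big).
$$

Here $h_{\theta'}(\mathbf s)$ is the zero of $Z_{\theta'}(\mathbf s,\cdot)$ near $h(\mathbf s)$, which is defined for $\theta'$ near $\theta$.

Lemmas 4 and 5 lead to the stability bound, whose proof is in Appendix B. From now on, fix
$$
d=2k^2+3k+1,\qquad L=(6d+2)2^{k+1}.
$$

**Proposition 6.** There is $\kappa=\kappa(k)\ge1$ such that, whenever $1\le|J|\le2d$, $0<\rho\le1/2$ and $M,M'\in\mathcal M_\rho(J)$,
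$$
\operatorname{dist}(M,M')^{2k}\le\rho^{-\kappa}D_L(M,M').
$$

To return to the full alphabet, say that $J$ *resolves* two arrays $M,M'$ if it contains the letters indexing a largest entry of $|b-b'|$ and of every $|\theta_c-\theta'_{c'}|$. For arrays with at most $k$ components, this requires at most $2k^2+1$ letters, and it implies
$$
\operatorname{dist}(M|_J,M'|_J)=\operatorname{dist}(M,M').\tag{4}
$$

**Theorem 7.** Two pools generate the same stationary stream in law if and only if their parameters agree up to the order of the chains. If each pool has at most $k$ chains with memory, it suffices that the probabilities of words of length at most $L$ agree.

The theorem includes periodic and repeated chains. The length $L$ does not depend on the alphabet.

*Proof of Theorem 7.* Equal parameters give equal laws by (1). Conversely, suppose that the probabilities of words of length at most $L$ agree. Choose $J$ that resolves the two parameters and contains a witness for each of their components. We can take $|J|\le2k^2+1+6k\le2d$. By Lemma 3, both restrictions lie in $\mathcal M_\rho(J)$ for some $\rho>0$. Proposition 6 and (4) show that the distance is zero. ∎

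**Theorem 8.** For every $k$ there are a constant $C_k$ and an algorithm with the following guarantee. Let $\varepsilon,\alpha\in(0,1)$, and let the stream come from a pool in $\mathcal C(k,\eta)$ with parameter $M$ and arbitrary initial states. Given $\eta$, $\varepsilon$ and
$$
n\ge\eta^{-C_k}\,\varepsilon^{-4k}\ln(2|\Sigma|/\alpha)
$$
symbols, the algorithm returns $\hat M$ with $\operatorname{dist}(\hat M,M)\le\varepsilon$ with probability at least $1-\alpha$. For fixed $k$, its running time is polynomial in $n$, $|\Sigma|$, $1/\eta$ and $1/\varepsilon$.

Since $\varepsilon<1$, the algorithm also finds the number of chains with memory.

*Proof of Theorem 8.* Put $\rho=\eta^8/2$, $\varepsilon_0=\varepsilon/7$ and $\delta=\rho^\kappa\varepsilon_0^{2k}/3$. For large enough $C_k$, Lemma 1 gives $|\hat p(u)-p(u)|\le\delta$ for all $|u|\le L$ with probability at least $1-\alpha$. We work on this event.

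*Local fits.* The quantities $\Delta$ and $p_M(u)$, for $|u|\le L$, are Lipschitz in the entries of a model with constant $\Lambda=L(k+1)^L$. Let $G=\lceil\Lambda/\delta\rceil$. For each $J\subseteq\Sigma$ with $1\le|J|\le2d$, search through the models in $\mathcal M_\rho(J)$ whose entries are multiples of $1/G$. Let $\Phi_J$ be one whose word function is within $2\delta$ of $\hat p$ on all words over $J$ of length at most $L$, if there is one.

Call $J$ *good* if it contains a witness for every true component. For good $J$, Lemma 3 shows that rounding the entries of $M|_J$ up to the grid gives an admissible model. So $\Phi_J$ exists, and Proposition 6 gives
$$
\operatorname{dist}(\Phi_J,M|_J)\le(3\delta\rho^{-\kappa})^{1/(2k)}=\varepsilon_0.\tag{5}
$$

*Assembly.* Consider each nonempty $I$ with $|I|\le d$ such that the fits $\Phi_J$, for $J\supseteq I$ and $|J|\le2d$, all exist and have the same number of components. For each $x,y\in\Sigma$, order the components of $\Phi_{I\cup\{x,y\}}$ so that its restriction to $I$ best matches $\Phi_I$. Copy its $(x,y)$ matrix entries into an array $\hat M^I$. When $x=y$, also copy its vector entries at $x$.

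Accept $\hat M^I$ if
$$
\operatorname{dist}(\hat M^I|_J,\Phi_J)\le6\varepsilon_0\quad\text{for all }J\supseteq I\text{ with }|J|\le2d,
$$
and return any accepted array. There are $|\Sigma|^{O(k^2)}$ sets and $G^{O(k^5)}$ grid models on each, so the running time is as claimed.

*Some array is accepted.* Choose a good $I$ that also contains, for each pair of true components, the letters indexing their largest difference. At most $d$ letters are needed. By (5), we can number the true components so that the $c$-th component of $\Phi_I$ is within $\varepsilon_0$ of $\theta_c|_I$.

Let $J=I\cup\{x,y\}$. By (5), the component of $\Phi_J$ placed in position $c$ is within $2\varepsilon_0$ on $I$ of the $c$-th component of $\Phi_I$. It is also within $\varepsilon_0$ of some $\theta_{c'}|_J$. Hence
$$
\|\theta_c-\theta_{c'}\|=\|\theta_c|_I-\theta_{c'}|_I\|\le4\varepsilon_0.
$$
Every copied entry therefore has error at most $5\varepsilon_0$. By (5), $\hat M^I$ is accepted.

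*Every accepted array is accurate.* Given an accepted $\hat M^I$, enlarge $I$ to a good set $J$ that resolves $\hat M^I$ and $M$. This adds at most $3k+2k^2+1=d$ letters. The acceptance test, (5) and (4) give $\operatorname{dist}(\hat M^I,M)\le7\varepsilon_0=\varepsilon$. ∎

The exponent $4k$ cannot be improved, even with unlimited computation. Appendix C proves the following bound.

**Theorem 9.** For every $k$ there is $c_k>0$ with the following property. For every $n$ and every estimator $\hat M$, some pool in $\mathcal C(k,1/(4k))$ on $\{0,1\}$, with known initial states, satisfies
$$
\mathbb P\big(\operatorname{dist}(\hat M,M)\ge c_kn^{-1/(4k)}\big)\ge1/4 .
$$

Theorems 8 and 9 together determine the rate.

**Corollary 10.** Fix $k$, $\eta\le1/(4k)$ and $\Sigma$ with $|\Sigma|\ge2$. The number of samples needed to learn $\mathcal C(k,\eta)$ to accuracy $\varepsilon$ with probability $4/5$ is $\Theta(\varepsilon^{-4k})$ as $\varepsilon\to0$.

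**Remark 11.** The exponent has three sources. Sampling contributes a factor $2$, and nearly equal chains contribute a factor $k$. The last factor $2$ arises because a small self-loop can imitate an unknown memoryless source to first order. We do not give an explicit value of $C_k$, and we make no claim about higher-order chains or dependent labels.

## A Proof of Lemma 5

Write $q=q_\theta$. If $q(xy)=a_xa_y$ for all $x,y$, then $q(xyz)=a_xa_ya_z$ for all $x,y,z$, and $\Delta(\theta)=0$. So we can fix $x,y$ with
$$
q(xy)\ne a_xa_y.\tag{6}
$$
Both letters are active. Let $W$ be a word listing each letter of $J$ once, and take $w=xWWWy$. Every word of length at most three is a subword of $w$.

Let $I^*$ be the set of positions that carry active letters. The polynomial $Q=Q_\theta$ has degree one in $z_i$ for $i\in I^*$ and does not involve the other variables.

**Step 1: $Q_{\theta'}$ is irreducible for every component $\theta'$ satisfying (6).** We write the argument for $\theta$. In a factorization into two polynomials, the factors involve disjoint sets of variables. Normalize both to have constant term one. By (6), $z_1$ and $z_m$ belong to the same factor.

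Suppose the other factor involves $z_i$, and put $v=w_i$. Then $a_v>0$, and comparing coefficients gives
$$
q(xv)=a_xa_v,\qquad q(vy)=a_va_y,\qquad q(xvy)=q(xy)a_v .
$$
The Markov identity $q(xvy)a_v=q(xv)q(vy)$ now contradicts (6).

**Step 2: construction of $h$.** For $i\in I^*$, the polynomials $1+\lambda_iz_i$ and $\partial_iQ$ are nonzero and each omits a variable of $Q$. So $Q$ divides none of them. By (F2), there is a zero of $Q$ at which they are all nonzero.

The range of $E_\lambda$ is $\{z:1+\lambda z\ne0\}$, and $\lambda_i=0$ outside $I^*$. Hence this point comes from a zero of $Z_\theta$ at which $\partial_iZ_\theta\ne0$ for all $i\in I^*$. The implicit function theorem gives $U$ and $h$, with $\partial_ih$ nowhere zero for $i\in I^*\setminus\{m\}$ and identically zero for $i\notin I^*$.

The map $z_i=E_{\lambda_i}(t_i)$ is locally biholomorphic. So the image of the graph of $h$ contains a nonempty relatively open subset of $\{Q=0\}$, and (F2) gives:

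$$
\text{a polynomial in }\mathbf z\text{ that vanishes on this image is divisible by }Q.\tag{7}
$$

This remains true if the $\lambda_i$ with $i\notin I^*$ are replaced by other values, since $Q$ does not involve those variables.

**Step 3: a differential identity.** Let $\theta'$ be any component, with values $\lambda_i'$. Suppose that $f$ is holomorphic on a ball, that $Z_{\theta'}(\mathbf s,f(\mathbf s))\equiv0$, and that $\partial_if$ has no zero. We claim that
$$
2S_if=(\lambda'_m)^2(\partial_if)^2-(\lambda'_i)^2,\tag{8}
$$
where $S_i$ is the Schwarzian derivative in $s_i$.

Fix the other coordinates of $\mathbf s$. The equation $Z_{\theta'}=0$ is then a relation between $z_i=E_{\lambda_i'}(s_i)$ and $z_m=E_{\lambda_m'}(f)$ that is affine in each. Its constant term is an entire function of the fixed coordinates and equals one at the origin. So the relation is nontrivial for a dense set of these coordinates.

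Both $z_i$ and $z_m$ are nonconstant in $s_i$, so a nontrivial relation makes $z_m$ a Möbius function of $z_i$. By (F1), they have the same Schwarzian derivative in $s_i$, which is (8). Continuity extends (8) to the whole ball.

**Step 4: $h$ is not affine.** Suppose that $h(\mathbf s)=\beta_0+\sum_{i\in I^*\setminus\{m\}}\beta_is_i$. Each slope $\beta_i$ is nonzero, and (8) gives $\lambda_i=\pm\lambda_m\beta_i$.

If $\lambda_m=0$, then all $\lambda_i$ vanish and $\mathbf z=\mathbf t$. By (7), $Q$ divides $z_m-\beta_0-\sum\beta_iz_i$. So $Q$ has total degree one, and $q$ vanishes on all words of length three. This contradicts $\Delta(\theta)>0$.

If $\lambda_m>0$, then $\lambda_i>0$ throughout $I^*$. Exponentiate the equation $\lambda_mt_m=\lambda_mh$ and use $e^{\lambda_it_i}=1+\lambda_iz_i$. On the graph, this gives
$$
\prod_{i\in I_+}(1+\lambda_iz_i)=e^{\lambda_m\beta_0}\prod_{i\in I_-}(1+\lambda_iz_i)
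$$
for a partition $I^*=I_+\sqcup I_-$ with $m\in I_+$. By (7) and a comparison of degrees, $Q$ is a constant multiple of the difference of the two sides.

If positions $i\ne j$ carry the same active letter $v$, the coefficient of $z_iz_j$ in $Q$ is $a_vA_{vv}>0$. So $i$ and $j$ lie in the same part. It follows that $q(w_I)$ depends only on the multiset of letters in $w_I$. This again gives $\Delta(\theta)=0$, a contradiction.

By the identity theorem, we conclude that

$$
\text{for some }i\in I^*\setminus\{m\},\ (\partial_ih)^2\text{ is nonconstant on every ball in }U.\tag{9}
$$

**Step 5: proof of part 1.** Apply (8) with $f=h$ to both $\theta$ and $\theta'$. For $i\in I^*\setminus\{m\}$, subtraction gives
$$
\big(\lambda_m^2-(\lambda_m')^2\big)(\partial_ih)^2=\lambda_i^2-(\lambda_i')^2 .
$$
By (9) and nonnegativity, $\lambda_m=\lambda'_m$, and then $\lambda_i=\lambda_i'$ for all $i\in I^*$.

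Now (7) gives $Q_{\theta'}=QR$. The polynomial $R$ has constant term one and involves no variable from $I^*$. So $Q_{\theta'}$ and $Q$ have the same coefficients of $z_1$, $z_m$ and $z_1z_m$, and $\theta'$ satisfies (6). Step 1 forces $R=1$. The coefficients of $Q$ include every $a_u$ and every $a_uA_{uv}$, so $\theta'=\theta$.

**Step 6: proof of part 2.** Let $\theta'$ have the same active letters as $\theta$. There is a unique expansion
$$
Q_{\theta'}(\mathbf z)=\sum_{I\subseteq I^*}y_I\prod_{i\in I}z_i\prod_{i\in I^*\setminus I}(1+\lambda'_iz_i/2).\tag{10}
$$
Each $y_I$ is a polynomial in the entries of $\theta'$, and $y_\emptyset=1$. Put $\sigma_i=(\lambda_i')^2$ and $\xi(\theta')=((\sigma_i)_{i\in I^*},(y_I)_{I\subseteq I^*})$. Substituting $z_i=E_{\lambda_i'}(t_i)$ in (10) gives
$$
Z_{\theta'}(\mathbf t)=e^{\sum_i\lambda_i't_i/2}\,Y(\mathbf t;\xi(\theta')),
$$
where
$$
Y(\mathbf t;\xi)=\sum_{I\subseteq I^*}y_I\prod_{i\in I}\frac{\sinh(\sqrt{\sigma_i}\,t_i/2)}{\sqrt{\sigma_i}/2}\prod_{i\in I^*\setminus I}\cosh(\sqrt{\sigma_i}\,t_i/2).
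$$
Each factor is even in $\sqrt{\sigma_i}$, so $Y$ is entire in $(\mathbf t,\xi)$.

Let $\epsilon_\nu=\|\xi(\theta_\nu)-\xi(\theta_\nu')\|$. For nonnegative numbers, $|\lambda-\lambda'|^2\le|\lambda^2-(\lambda')^2|$. By (10), the coefficients of $Q_{\theta_\nu}$ and $Q_{\theta_\nu'}$ therefore differ by $O(\sqrt{\epsilon_\nu})$. The active entries of $a$ stay bounded away from zero, so
$$
\|\theta_\nu-\theta_\nu'\|^2=O(\epsilon_\nu).\tag{11}
$$

In particular $\epsilon_\nu>0$. Along a subsequence, $(\xi(\theta_\nu)-\xi(\theta_\nu'))/\epsilon_\nu$ converges to some $\dot\xi=(\dot\sigma,\dot y)\ne0$ with $\dot y_\emptyset=0$. Let $\dot Y$ be the derivative of $Y$ at $\xi(\theta)$ in the direction $\dot\xi$. The implicit function theorem gives
$$
\frac{h_{\theta_\nu}(\mathbf s)-h_{\theta_\nu'}(\mathbf s)}{\epsilon_\nu}\longrightarrow g(\mathbf s):=-\frac{\dot Y(\mathbf s,h(\mathbf s))}{\partial_mY(\mathbf s,h(\mathbf s);\xi(\theta))}.\tag{12}
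$$
The convergence is locally uniform on $U$, so it also holds for all derivatives. By (11) and (12), it remains to show that $g\not\equiv0$.

Suppose that $g\equiv0$. On a small ball, apply (8) to $h_{\theta_\nu}$ and to $h_{\theta_\nu'}$, subtract, and divide by $\epsilon_\nu$. By (12), the limit is
$$
0=\dot\sigma_m(\partial_ih)^2-\dot\sigma_i\qquad(i\in I^*\setminus\{m\}).
$$
By (9), $\dot\sigma=0$. Hence $e^{\sum_i\lambda_it_i/2}\dot Y$ equals, at $z_i=E_{\lambda_i}(t_i)$, the polynomial
$$
\dot Q(\mathbf z)=\sum_{I\subseteq I^*}\dot y_I\prod_{i\in I}z_i\prod_{i\in I^*\setminus I}(1+\lambda_iz_i/2).
$$
It vanishes on the image of the graph of $h$. By (7) and a comparison of degrees, $\dot Q$ is a constant multiple of $Q$. Since $\dot Q(0)=\dot y_\emptyset=0$, we get $\dot Q=0$, and so $\dot y=0$. This contradicts $\dot\xi\ne0$. ∎

## B Proof of Proposition 6

Fix $J$ and $\rho$. We first show that $\operatorname{dist}^{2k}\le K D_L$ on $\mathcal M_\rho(J)$ for some finite $K$. Otherwise, there are $M_\nu,M_\nu'\in\mathcal M_\rho(J)$ such that
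$$
\operatorname{dist}(M_\nu,M'_\nu)^{2k}>\nu\,\delta_\nu,\qquad \delta_\nu:=D_L(M_\nu,M_\nu').\tag{13}
$$
Then $\delta_\nu\to0$. Pass to a subsequence along which the numbers of components and all active sets are constant, and all entries converge. Each limit component has $\Delta\ge\rho$ and the same active letters as the components converging to it.

Let $\theta$ be one of these limits. Suppose that $l$ components of $M_\nu$ and $l'$ components of $M'_\nu$ converge to it. Take $w$, $U$ and $h$ from Lemma 5. Pass to a further subsequence so that each of the $ll'$ pairs $(\theta_{\nu,c},\theta'_{\nu,c'})$ is either always equal or covered by part 2 of that lemma.

Finitely many nonzero holomorphic functions on $U$ are simultaneously nonzero at some point. By both parts of Lemma 5, we can therefore fix one $\mathbf s\in U$ with two properties. First, $Z_{\theta'}(\mathbf s,h(\mathbf s))\ne0$ for every limit component $\theta'\ne\theta$. Second, all $ll'$ pairs satisfy
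$$
\|\theta_{\nu,c}-\theta'_{\nu,c'}\|^2=O\big(|h_{\theta_{\nu,c}}(\mathbf s)-h_{\theta'_{\nu,c'}}(\mathbf s)|\big).\tag{14}
$$

Choose a closed disc $\mathbb D$ centred at $h(\mathbf s)$ in which $Z_\theta(\mathbf s,\cdot)$ has no other zero and the functions $Z_{\theta'}(\mathbf s,\cdot)$ of the other limit components have none. By (3) and Hurwitz's theorem, for large $\nu$ the zeros of $Z_{M_\nu}(\mathbf s,\cdot)$ in $\mathbb D$ are exactly the $l$ numbers $h_{\theta_{\nu,c}}(\mathbf s)$. Their power sums are
$$
\sum_c h_{\theta_{\nu,c}}(\mathbf s)^j=\frac1{2\pi\mathrm i}\oint_{\partial\mathbb D}t^j\,\frac{\partial_mZ_{M_\nu}(\mathbf s,t)}{Z_{M_\nu}(\mathbf s,t)}\,dt,\qquad 0\le j\le k .
$$
The same statements hold for $M_\nu'$.

The denominators stay bounded away from zero on the circle. Since $L\ge m2^{k+1}$, Lemma 4 and Cauchy's estimate show that the integrals for $M_\nu$ and $M_\nu'$ differ by $O(\delta_\nu)$. The case $j=0$ gives $l=l'$.

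By Newton's identities, the two monic polynomials with these zeros have coefficients within $O(\delta_\nu)$. By (F3), the zeros can be matched within $O(\delta_\nu^{1/k})$. By (14), the corresponding components match within $O(\delta_\nu^{1/(2k)})$.

Repeat this for each of the finitely many limits $\theta$. The identity $b_x=p_M(x)-\sum_cq_{\theta_c}(x)$ then controls the vectors $b$ as well. We obtain $\operatorname{dist}(M_\nu,M'_\nu)=O(\delta_\nu^{1/(2k)})$, which contradicts (13).

It remains to control the dependence on $\rho$. Let $K(\rho)$ be the least valid constant $K\ge1$. It is finite and nonincreasing in $\rho$. Because $k$, $J$ and $L$ are fixed, it is defined by a first-order formula over the reals. By (F4) and monotonicity, $K(\rho)\le\rho^{-\kappa}$ on $(0,1/2]$ for some $\kappa\ge1$. Take the largest such exponent over the sizes $|J|\le2d$. ∎

## C Proof of Theorem 9

**The pools.** For a small $\ell\ge0$, a *unit* consists of two chains. The first is a chain on $\{0,1\}$, started at $0$, with
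$$
\mu P=\frac1k\begin{pmatrix}1/4&1/2+\ell\\ 3/4-\ell&2\ell\end{pmatrix}.
$$
The second has the single state $1$ and weight $(1/4-\ell)/k$, and is memoryless. A unit has total weight $1/k$. We use pools of $k$ units with parameters $\ell_1,\dots,\ell_k\in[0,\ell_0]$.

At $\ell=0$, the first chain has weight $3/(4k)$ and stationary law $(3/5,2/5)$, and $\max_xd_{\rm TV}(P^t(x,\cdot),\pi)=\frac35(\frac23)^t$. By continuity, these pools lie in $\mathcal C(k,1/(4k))$ when $\ell_0<1/4$ is small enough.

**The output of a unit depends smoothly on $\ell^2$.** After a unit outputs $0$, its first chain is in state $0$. So its output is a sequence of i.i.d. runs $1^j0$, with probabilities
$$
f_\ell(j)=\tfrac14\big(\tfrac14-\ell\big)^j+\big(\tfrac12+\ell\big)\big(\tfrac34-\ell\big)\sum_{i=0}^{j-1}\big(\tfrac14-\ell\big)^i\big(\tfrac14+\ell\big)^{j-1-i}.
$$
Summing the series gives
$$
\sum_{j\ge0}f_\ell(j)z^j=\frac{\frac14+(\frac5{16}-\ell^2)z}{(1-z/4)^2-\ell^2z^2}.
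$$
Thus $f_\ell(j)$ is a polynomial in $\ell^2$.

Each term of $f_\ell(j)$ is a product of $j+1$ factors, and each factor is within relative error $4|\ell|$ of its value at zero. Hence
$$
\begin{aligned}
|f_\ell(j)|&\le(1+4\ell_0)^{j+1}f_0(j)&&(\ell\in\mathbb C,\ |\ell|\le\ell_0),\\
f_\ell(j)&\ge(1-4\ell_0)^{j+1}f_0(j)&&(0\le\ell\le\ell_0).
\end{aligned}\tag{15}
$$

**Regeneration.** Cut the stream after each time at which no unit has $1$ as its most recent output. The resulting words, called *cycles*, are i.i.d.

Let $F_u(\boldsymbol\sigma)$ be the probability that a cycle equals $u$, where $\sigma_c=\ell_c^2$. It is $k^{-|u|}$ times a sum of products of run probabilities. The sum ranges over the assignments of positions to units for which the first cut falls at the end of $u$. This set of assignments does not depend on $\boldsymbol\sigma$ and is invariant under permutations of the units. So $F_u$ is a symmetric polynomial. By (15),
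$$
\begin{aligned}
|F_u(\boldsymbol\sigma)|&\le(1+4\ell_0)^{|u|}F_u(0)&&(\boldsymbol\sigma\in\mathbb C^k,\ \|\boldsymbol\sigma\|\le\ell_0^2),\\
F_u(\boldsymbol\sigma)&\ge(1-4\ell_0)^{|u|}F_u(0)&&(\boldsymbol\sigma\in[0,\ell_0^2]^k).
\end{aligned}\tag{16}
$$

At $\boldsymbol\sigma=0$, given any past, the next $k$ steps visit units $1,\dots,k$ in order and output only zeros with probability at least $(4k)^{-k}$. So the cycle length has an exponential tail. We can therefore fix $\ell_0=\ell_0(k)$ small enough that
$$
B:=\sum_uF_u(0)\left(\frac{(1+4\ell_0)^2}{1-4\ell_0}\right)^{|u|}\in[1,\infty).
$$

**Moment matching.** Choose $\mathbf v\in(0,1)^k$ with distinct entries. Let $\mathbf v'\in(0,1)^k$ list the roots obtained by adding a small nonzero constant to $\prod_c(z-v_c)$. The two multisets differ, but their elementary symmetric polynomials of degree less than $k$ agree.

Since $F_u$ is symmetric, $\zeta\mapsto F_u(\zeta\mathbf v)-F_u(\zeta\mathbf v')$ has a zero of order at least $k$ at the origin. The Schwarz lemma and (16) give
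$$
|F_u(\zeta\mathbf v)-F_u(\zeta\mathbf v')|\le2(\zeta/\ell_0^2)^k(1+4\ell_0)^{|u|}F_u(0)\qquad(0\le\zeta\le\ell_0^2).
$$
By the lower bound in (16), the $\chi^2$-divergence between the two cycle laws is at most $4B(\zeta/\ell_0^2)^{2k}$.

Take $\zeta=\ell_0^2(8Bn)^{-1/(2k)}$. The Kullback–Leibler divergence between the laws of $n$ cycles is then at most $1/2$. The first $n$ symbols are a function of the first $n$ cycles. By Pinsker's inequality, their laws under the two pools are within total variation distance $1/2$.

The self-loop entries at state $1$ are $2\sqrt{\zeta v_c}/k$ in one pool and $2\sqrt{\zeta v'_c}/k$ in the other. So the two parameters are at distance at least
$$
\frac{2\sqrt\zeta}{k}\min_\omega\max_c\Big|\sqrt{v_c}-\sqrt{v'_{\omega(c)}}\Big|=:2c_kn^{-1/(4k)},
$$
where $c_k>0$ depends only on $k$. No estimate is at distance less than $c_kn^{-1/(4k)}$ from both. The two failure probabilities therefore sum to at least $1/2$, and one of them is at least $1/4$. ∎
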